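# A Kraft Inequality for Prize Sharing: Optimal Incentives for Task Assignment with Unknown Service Quality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many task assignment schemes divide a prize among workers in proportion to their output. We ask which sharing rule a server should use when it knows neither costs nor qualities. Workers have linear costs and play a one-shot complete-information Nash equilibrium, and outputs are observed exactly. The rule must pay the whole prize when one or two workers produce, and guarantees must cover instances with only two able workers. Let $B$ be any monotone, degree-one homogeneous output target based on the two best workers. For any number of workers, we prove that the least prize guaranteeing $B$ is exactly $\int_0^1 B(1/p,1/(1-p))\,dp$. In particular, matching the best worker's ability, capped at $\kappa$ times the runner-up's, costs $2\ln\kappa+O(1)$, whereas proportional sharing needs $\kappa+1$. With logarithmic server utility, two sufficiently able workers and scale-free rules, the value of context is a mutual information up to an additive constant. We also give an online scheme that learns the prize and the rule from a finite class of policies. With one candidate task per round, its regret is independent of the horizon even when abilities change arbitrarily.**

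***Index Terms*—Task assignment, incentive mechanism, contest design, prior-free guarantee, online learning**

## I. Introduction

A crowdsourcing platform can usually measure delivered work. It rarely knows in advance how cheaply each worker can deliver it, and this changes from task to task. A popular response is to announce a prize and divide it in proportion to quality-weighted effort. Competition then sets the price of work, and the platform's expense is fixed beforehand.

**Related work.** Proportional sharing is Tullock's lottery contest [3], [4], which Yang *et al.* [2] applied to crowdsensing. Ji *et al.* [1], our starting point, let quality depend on the task context. Their OIC scheme learns qualities in order to approach an oracle that runs the proportional contest with full information. Contest theory offers better rules when the designer knows the abilities [5], [6] or their distribution [7]. Recent work optimizes rank-based prizes [8], also under uncertainty about the cost function [9]. For auctions, Chen *et al.* [14] characterize the attainable prior-free benchmarks, and Lu *et al.* [15] come within a nearly logarithmic factor of the highest bid. Auctions, however, collect bids and then dictate an allocation. In a contest, each worker chooses its own output.

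The proportional rule has a weakness that learning cannot repair. Its output per unit of prize stays below the ability of the *second-best* worker. Finding an outstanding specialist for a task therefore brings the server little, even with perfect information. To our knowledge, it has not been determined how much of this loss is forced by unknown qualities and how much is caused by the rule.

In this paper, we optimize over sharing rules. We show that they obey a constraint like Kraft's inequality for codes: a rule has a fixed amount of incentive to spread over the possible ability ratios.

Our contributions, in the model of Section II, are the following.

(i) We prove the inequality for every rule that pays the whole prize when one or two workers produce. Discontinuous rules, discriminatory rules and mixed equilibria are included.

(ii) For every monotone target based on the two best workers, and for any number of workers, we construct a rule that meets the bound. It may return part of the prize when three or more workers produce. A second rule always pays everything. It is optimal for a subclass of targets and within a factor of two for the rest.

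(iii) For two sufficiently able workers and scale-free rules, we identify the server's least loss with a conditional entropy, up to an additive constant.

(iv) We give an online scheme that needs no reports and no quality model. Against a finite policy class, its regret is constant in $T$ with one candidate task and $O(\sqrt T)$ with several.

Several tools are borrowed. Two-player contests are known to be strategically zero-sum [11], [12], and we differentiate their value by an envelope argument [13]. For smooth ratio-form contests, the equilibrium formula in Theorem 1(b) is known [10]. We also use the Shapley value [16], Kelly's link between logarithmic utility and information [17], and standard aggregation methods [18]–[20].

Section II gives the model and Section III the results. Section IV works out examples, and Section V concludes. Full proofs are in the appendices.

## II. Model and Problem Formulation

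### A. Task Assignment Model

A server faces $N\ge2$ workers, called clients. In each of $T$ rounds it sees the contexts of $K$ tasks and publishes one. Until Section III-D we consider a single round and task.

As in [1], client $i$ has unit cost $c_i>0$ and quality $q_i\ge0$, and chooses a resource usage $r_i\ge0$. Its *output* is $y_i=q_ir_i$ and its *ability* is $w_i=q_i/c_i$, so output $y_i$ costs it $y_i/w_i$. A client with $w_i=0$ produces nothing. At least two abilities are positive, and $w_{(1)}\ge w_{(2)}$ denote the two largest. Let $Y=\sum_iy_i$.

Clients know $w$, move simultaneously, and play a possibly mixed Nash equilibrium (NE) of the current round. The server observes $y$ but receives no reports about $w$.

**Definition 1 (Contest).** *A contest with prize $P>0$ is a measurable payment rule $I:\mathbb R_+^N\to\mathbb R_+^N$ such that:*

- *(C1) $I_i(y)=0$ whenever $y_i=0$;*
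- *(C2) $\sum_iI_i(y)\le P$, with equality when exactly one or two outputs are positive;*
- *(C3) an NE exists for every ability profile.*

*It is* full-payout *if $\sum_iI_i(y)=P$ for all $y\ne0$. It is* scale-free *if $I(\lambda y)=I(y)$ for all $\lambda>0$. It is* anonymous *if permuting outputs permutes payments.*

### B. Utility Definitions

The utilities of client $i$ and of the server are

$$u_i=I_i(y)-\frac{y_i}{w_i},\qquad u_0=\gamma\ln(1+Y)-\sum_iI_i(y),$$

where $\gamma>0$. Define $U(a)=\max_{y\ge0}\{\gamma\ln(1+y)-y/a\}$. This function is nondecreasing, and

$$\gamma\ln(\gamma a)-\gamma\le U(a)\le\gamma\ln(\gamma a)\qquad\text{if }\gamma a\ge1.\tag{1}$$

Expected payments cover expected costs in any NE, so $\mathbb E u_0\le U(w_{(1)})$. We call $U(w_{(1)})$ the *first-best* utility.

The proportional contest $I_i=Py_i/Y$ has a unique NE [1], [4]. Its total output is $PX(w)$, where $X(w)$ solves

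$$\sum_{i:\,w_i>0}(1-X/w_i)_+=1.$$

Thus $X$ is nondecreasing and homogeneous of degree one. With $B_0(a,b)=ab/(a+b)$,

$$B_0(w_{(1)},w_{(2)})\le X(w)<w_{(2)},\tag{2}$$

and the left side is an equality when only two abilities are positive. The oracle of [1] optimizes $P$ and earns $U(X(w))$.

### C. Objective

**Definition 2 (Benchmark).** *A benchmark is a continuous symmetric function $B:(0,\infty)^2\to(0,\infty)$ that is homogeneous of degree one. A contest* guarantees *$B$ if $\mathbb EY\ge B(w_{(1)},w_{(2)})$ for every ability profile and every NE.*

We seek the least prize with which $B$ can be guaranteed. Write $\varphi(\rho)=B(\rho,1)$ for $\rho\ge1$, and define

$$C(B)=\int_0^1B\Big(\frac1p,\frac1{1-p}\Big)dp=2\int_1^\infty\frac{\varphi(\rho)\,d\rho}{\rho(1+\rho)}=\int_{\mathbb R}\frac{B(e^\delta,1)}{1+e^\delta}\,d\delta.\tag{3}$$

The three forms agree under the substitutions $p=1/(1+\rho)$ and $\rho=e^\delta$. We use three classes of benchmarks.

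- $B$ is *monotone* if it is nondecreasing in both arguments.
- $B$ is *top-heavy* if it is monotone and $B(\rho,1)/B_0(\rho,1)$ is nondecreasing for $\rho\ge1$.
- $B$ is *regular* if $C(B)<\infty$, $\varphi$ is nondecreasing, and $\varphi(\rho)/(\rho(1+\rho))$ is strictly decreasing.

Every monotone $B$ with $C(B)<\infty$ is regular, because $\varphi(\rho)/\rho=B(1,1/\rho)$ is nonincreasing.

## III. Optimal Sharing Rules and Their Online Use

We treat two problems in turn.

**P1: No information about abilities.** Which benchmarks can be guaranteed, and at what prize? (Sections III-A and III-B)

**P2: Context and learning.** What is information about abilities worth, and how can the server use it online? (Sections III-C and III-D)

### A. The Kraft Inequality

**Theorem 1 (Kraft Inequality for Contests).**

*(a) If a contest with prize $P$ guarantees a benchmark $B$, then $C(B)\le P$.*

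*(b) Let $N=2$. Every scale-free contest has a function $f:\mathbb R\to\mathbb R_+$ with*

$$\int_{\mathbb R}f\le1,\qquad f(\delta')\le e^{|\delta'-\delta|}f(\delta)\quad\text{for all }\delta,\delta',\tag{4}$$

*such that every NE satisfies*

$$\mathbb Ey_i=P\,w_i\,f\big(\ln(w_1/w_2)\big),\qquad i=1,2.$$

*Conversely, every probability density satisfying (4) arises from a scale-free contest.*

*Proof sketch:* With two able clients, the game has a saddle value in $[0,P]$. Its derivatives with respect to unit costs are, up to sign, the expected outputs. We integrate over ability ratios and average out the common scale. Appendix A has the details.

Proportional sharing corresponds to the logistic density and the all-pay auction to the Laplace density. Both have exponential tails, which explains why they obtain so little from a specialist.

### B. Rules That Meet the Bound

The difficulty is to handle any number of clients without knowing which two are best. Our rule reads a pair of abilities from the outputs. It then pays for each marginal unit at the cost that those abilities imply.

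---

**Algorithm 1** Payment rule for a regular benchmark $B$

1. Set $P=C(B)$.
2. For $y$ with at least two positive entries, define
$$\hat\rho(y)=\max\Big\{1,\frac{\max_jy_j}{Y-\max_jy_j}\Big\},\qquad \mu_i(y)=\begin{cases}\varphi(\hat\rho)/(\hat\rho Y),&y_i>Y/2,\\ \varphi(\hat\rho)/Y,&y_i\le Y/2.\end{cases}$$
3. If $y_{-i}\ne0$, pay $I_i(y)=\int_0^{y_i}\mu_i(z,y_{-i})\,dz$.
4. If $y_{-i}=0$, pay $P$ when $y_i>0$ and nothing otherwise.

---

**Theorem 2 (Exact Implementation).** *For every $N\ge2$ and every regular $B$, Algorithm 1 defines an anonymous scale-free contest with prize $C(B)$. Every NE is pure and satisfies*

$$Y=B(w_{(1)},w_{(2)}),\qquad w_{(2)}=Y/\varphi(\hat\rho),\qquad w_{(1)}=\hat\rho\,w_{(2)}.\tag{5}$$

*If exactly two clients have ability at least $w_{(2)}$, the NE is unique and the whole prize is paid.*

*Proof sketch:* The marginal payment decreases in a client's own output, so first-order conditions determine the equilibria. The main step is to show that total payments never exceed $C(B)$. See Appendix B.

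For a server that must always pay everything, we use a different rule. Put

$$m(p)=B\Big(\frac1p,\frac1{1-p}\Big),\qquad h(p)=\int_0^pm,\qquad p_A=\sum_{j\in A}\frac{y_j}{Y}.$$

Let $A$ be the set of clients preceding $i$ in a uniformly random order. Set $I(0)=0$, and otherwise pay the Shapley value

$$I_i(y)=\mathbb E\big[h(p_{A\cup\{i\}})-h(p_A)\big].\tag{6}$$

For $B=PB_0$, this is exactly proportional sharing. Our main theorem combines the two constructions with Theorem 1.

**Theorem 3 (The Price of a Benchmark).** *Let $N\ge2$ and let $B$ be monotone.*

*(a) Some contest with prize $P$ guarantees $B$ if and only if $C(B)\le P$.*

*(b) If $B$ is top-heavy and $C(B)<\infty$, then (6) is a full-payout contest that guarantees $B$ with the optimal prize $C(B)$.*

*(c) If $C(B)<\infty$, some full-payout contest guarantees $B$ with prize at most $2C(B)$.*

The proof is in Appendix C.

### C. The Value of Context

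Let the context $Z$ and the abilities $w$ have a known joint distribution, with $Z$ taking countably many values. The server sees $Z$ and then chooses a contest, including its prize. Its *loss* is $\mathbb E[U(w_{(1)})-u_0]$. Define the ability gap

$$D=\lfloor\ln(w_{(1)}/w_{(2)})\rfloor,$$

and let $H$ denote Shannon entropy in nats.

**Theorem 4 (Loss and Entropy).** *Suppose that $\gamma w_{(2)}\ge1$ almost surely and $\mathbb ED<\infty$.*

*(a) For every $N$, some choice of scale-free contests has loss at most $\gamma(H(D\mid Z)+4)$ in all equilibria.*

*(b) For $N=2$, every choice of scale-free contests has loss at least $\gamma(H(D\mid Z)-2)$ in all equilibria.*

*(c) For every $N$, proportional sharing has loss at least $\gamma(\mathbb ED-1)$, even if its prize is chosen with full knowledge of $w$.*

*Proof sketch:* By Theorem 1(b), logarithmic utility scores a contest much as logarithmic loss scores the forecast $f$. Gibbs' inequality gives (b), and a mixture of peaked benchmarks gives (a). See Appendix D.

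Under these assumptions, with two clients and scale-free contests, observing the context is worth

$$\gamma\big(H(D)-H(D\mid Z)\big)$$

up to an additive error of $6\gamma$. This is $\gamma$ times the mutual information between the context and the ability gap.

Moreover, $H(D)\le1+\ln(1+\mathbb ED)$, since geometric laws maximize entropy for a given mean. For any $N$, a server that knows only the law of $D$ can thus keep its loss logarithmic in $\mathbb ED$. The loss of the fully informed proportional oracle is at least linear in $\mathbb ED$.

### D. Online Scheme and Performance Analysis

A *plan* is a pair $(Q,B)$, where $Q\ge0$ and $B$ is regular or zero. It runs a proportional contest with prize $Q$ alongside the contest of Algorithm 1, and each client divides its output between them. We keep the proportional contest because it performs well when many clients are similar.

Payoffs add across the two contests, so every NE induces an NE of each. The server therefore earns at least the *score*

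$$s=\gamma\ln\big(1+QX(w)+B(w_{(1)},w_{(2)})\big)-Q-C(B).$$

A convex combination of plans is a plan, and both its output and its total prize are the corresponding averages.

Let $\mathcal E$ be a finite set of policies. In each round, policy $e$ maps the contexts to a task $k_e$ and a plan $(Q_e,B_e)$, whose score is $s_t(e)$. When $K>1$, we assume that all scores lie in a known interval $[\bar s-L,\bar s]$.

---

**Algorithm 2** Online choice of task, prize and sharing rule

Initialize $S(e)=0$. If $K>1$, set $\eta=L^{-1}\sqrt{2\ln|\mathcal E|/(KT)}$. In each round:

1. If $K=1$, set $\lambda(e)\propto\exp\big((S(e)-Q_e-C(B_e))/\gamma\big)$.
2. If $K>1$, set $\omega(e)\propto\exp(\eta S(e))$ and $\mathcal E_k=\{e:k_e=k\}$. Draw task $k$ with probability $\omega(\mathcal E_k)$, and set $\lambda=\omega(\cdot\mid\mathcal E_k)$.
3. Run the plan $\sum_e\lambda(e)(Q_e,B_e)$.
4. From the outputs, compute $s_t(e)$ for every $e$ with $\lambda(e)>0$.
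5. If $K=1$, add $s_t(e)$ to each $S(e)$. Otherwise, subtract $(\bar s-s_t(e))/\omega(\mathcal E_k)$ from $S(e)$ for each $e\in\mathcal E_k$.

---

Step 4 is possible because any component used by these policies is run. The proportional component reveals $X(w)$, and the other reveals $w_{(1)}$ and $w_{(2)}$ through (5).

**Theorem 5 (Regret).** *Let $R_T=\max_e\sum_ts_t(e)-\sum_tu_{0,t}$.*

*(a) If $K=1$, then $R_T\le\gamma\ln|\mathcal E|$ for every $T$ and every sequence of contexts and abilities.*

*(b) If $K>1$, then $\mathbb ER_T\le L\sqrt{2KT\ln|\mathcal E|}$ for every sequence fixed in advance whose scores lie in the stated interval.*

To relate this to [1], call a map from contexts to positive estimates $\hat w_{i,t}^k$ a *predictor*. Its error in round $t$ is $\varepsilon_t=\max_{i,k}|\ln(\hat w_{i,t}^k/w_{i,t}^k)|$.

**Corollary 1.** *Suppose that contexts and abilities are fixed in advance, with abilities in $(0,w_{\max}]$. Given $M$ predictors, there are $2M$ policies with which Algorithm 2 satisfies, for every one of the predictors,*

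$$\mathbb E\sum_tu_{0,t}\ge\max\Big\{\sum_t\big[\max_kU(X(w_t^k))-2\gamma\varepsilon_t\big],\ \sum_t\big[\max_kU(w^k_{(1),t})-3\gamma-4\gamma\varepsilon_t\big]\Big\}-R.$$

*Here $R$ is the bound of Theorem 5 with $|\mathcal E|=2M$ and $L=\gamma+\gamma\ln(1+\gamma w_{\max})$.*

Both proofs are in Appendix E. The first term tracks the oracle of [1]. The second tracks the first-best utility, which can exceed that oracle by an arbitrarily large amount per round. These rates are not directly comparable with the regret bound in [1], where clients must also learn their own qualities.

## IV. Examples

The integral (3) allows exact comparisons, so we give closed forms in place of simulations. By (2), proportional sharing needs the prize $\sup B/B_0$ to guarantee $B$. In the table, $\rho=w_{(1)}/w_{(2)}$ and $\kappa\ge1$.

| Benchmark $B$ | Least prize $C(B)$ | Proportional sharing |
|---|---|---|
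| $B_0$ | $1$ | $1$ |
| $w_{(2)}$ | $\ln4$ | $2$ |
| $\min\{w_{(1)},\kappa w_{(2)}\}$ | $2\ln\frac{1+\kappa}2+2\kappa\ln(1+\frac1\kappa)$ | $1+\kappa$ |
| $\sqrt{w_{(1)}w_{(2)}}$ | $\pi$ | $\infty$ |
| $w_{(1)}/(4+\ln\rho)^2$ | at most $1/2$ | $\infty$ |
| $w_{(1)}/(1+\ln\rho)$ | $\infty$ | $\infty$ |

The first, fourth and fifth benchmarks are top-heavy, so full-payout contests attain their prices. The last two rows locate the limit of prior-free sharing. A single rule comes within a squared logarithm of the best client's ability on all instances, but no contest comes within a single logarithm.

The optimal rules are simple when two clients produce. Let $t\le1$ be the ratio of their outputs. For $w_{(2)}$, the smaller producer receives the fraction $\log_4(1+t)$ of the prize. For $\sqrt{w_{(1)}w_{(2)}}$, it receives $\frac2\pi\arctan\sqrt t$.

The equality in (C2) matters. For small $\epsilon,\theta>0$ and positive outputs, consider the two-client rule

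$$I_1=P\min\{1-\epsilon,\ (1-2\epsilon)\theta y_1/y_2\},\qquad I_2=\epsilon P\min\{1,\ y_2/(\theta y_1)\},$$

which can withhold money. Whenever $w_1/w_2\le\epsilon/\theta$, it has the equilibrium $y_1=(1-2\epsilon)Pw_1$, $y_2=\theta y_1$. Theorem 1(b) therefore fails if the server may withhold money when two clients produce.

## V. Conclusion

For contests in the sense of Definition 1, one integral gives the exact price of every monotone output guarantee based on the two best clients. The same analysis expresses the value of context through entropy and leads to an online scheme that learns the sharing rule.

Three questions remain open. Our lower bounds use instances with two able clients, so a promise of more competitors may lower the price. We do not know whether the factor two in Theorem 3(c) can be removed. Finally, our online guarantees do not cover clients who sacrifice current utility to influence later rounds.

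## Appendix A: Proof of Theorem 1

Set $w_j=0$ for $j>2$, and write $a_i=1/w_i$ for $i=1,2$.

**Reduction to a saddle point.** By producing an arbitrarily small positive amount, client $i$ can secure nearly $P\Pr(y_{3-i}=0)$. Producing zero earns zero. Hence in an NE the two strategies cannot both have an atom at zero, and the prize is paid almost surely.

Change the rule at the origin so that each client receives $P/2$. Every NE remains an NE. Its payoffs are unchanged, and a deviation to zero now earns only $\frac P2\Pr(y_{3-i}=0)$. We may therefore assume that $I_1+I_2=P$ everywhere.

For independent strategies with finite means $\bar y_1,\bar y_2$, define

$$\mathcal L_a=\mathbb EI_1-a_1\bar y_1+a_2\bar y_2.$$

The clients' payoffs are $\mathcal L_a-a_2\bar y_2$ and $P-\mathcal L_a-a_1\bar y_1$. Equilibrium payoffs are nonnegative, so $a_i\bar y_i\le P$ in any NE. Thus an NE $\sigma(a)$ is a saddle point of $\mathcal L_a$, and its value $V(a)$ lies in $[0,P]$.

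For any equilibria at $a$ and $a'$, the two saddle inequalities give

$$V(a')\ge\mathcal L_{a'}(\sigma_1(a),\sigma_2(a'))\ge V(a)-(a_1'-a_1)\bar y_1(a)+(a_2'-a_2)\bar y_2(a').\tag{7}$$

Taking $a'=a$ shows that $V$ does not depend on the equilibrium. Varying one coordinate shows that $V$ is convex in $a_1$ with subgradient $-\bar y_1$, and concave in $a_2$ with supergradient $\bar y_2$.

**Proof of (a).** Put $w_1=e^{\delta+\tau}$, $w_2=e^\tau$ and $W(\delta,\tau)=V(a)$. Since $0\le a_i\bar y_i\le P$, the function $W$ is Lipschitz. It is therefore differentiable almost everywhere, with

$$\partial_\delta W=a_1\bar y_1,\qquad\partial_\tau W=a_1\bar y_1-a_2\bar y_2.$$

At such points the guarantee implies

$$\frac{B(e^\delta,1)}{1+e^\delta}\le\frac{\bar y_1+\bar y_2}{w_1+w_2}=\partial_\delta W-\frac{\partial_\tau W}{1+e^\delta}.$$

Integrate over $[-\Delta,\Delta]\times[0,\Lambda]$. Because $0\le W\le P$,

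$$\Lambda\int_{-\Delta}^{\Delta}\frac{B(e^\delta,1)}{1+e^\delta}\,d\delta\le\Lambda P+2\Delta P.$$

Divide by $\Lambda$, let $\Lambda\to\infty$, and then let $\Delta\to\infty$. This gives $C(B)\le P$.

**Proof of (b).** Scaling abilities and outputs by the same factor preserves equilibria and their values. Hence $V(a)=PF(\delta)$, where $\delta=\ln(a_2/a_1)$ and $0\le F\le1$.

Convexity in $a_1$ gives one-sided derivatives with $F'_-\le F'_+$. Concavity in $a_2$ gives the reverse inequality. So $F$ is differentiable, and with $f=F'$ every NE has $\bar y_i=Pw_if(\delta)$. It follows that $f\ge0$ and $\int f\le1$. Convexity also makes $e^\delta f(\delta)$ nondecreasing, and concavity makes $e^{-\delta}f(\delta)$ nonincreasing. This is (4).

Conversely, let $f$ be a density satisfying (4), with distribution function $F$. For $y\neq0$, set $I_1=PF(\ln(y_1/y_2))$ and $I_2=P-I_1$. Client $i$'s marginal payment is $Pf(\ln(y_1/y_2))/y_i$, which is nonincreasing in $y_i$ by (4). The profile $y_i=Pw_if(\ln(w_1/w_2))$ satisfies both first-order conditions, so it is an NE. By the first part, all NE have these expected outputs. ∎

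## Appendix B: Proof of Theorem 2

**Lemma 1.** *Suppose that a rule satisfies (C1) and (C2), and that $I_i(\cdot,y_{-i})$ is strictly concave whenever $y_{-i}\ne0$. Then every NE is pure and has at least two positive outputs.*

*Proof.* Let $w_i>0$. If all rivals produce zero almost surely, output $z>0$ earns $P-z/w_i$, and no best response exists. So in an NE, $y_{-i}\ne0$ with positive probability.

The function $P\mathbf 1\{z>0\}$ is concave on $[0,\infty)$. Client $i$'s expected payoff is therefore strictly concave, and its best response is unique. Thus the NE is pure and every able client has a producing rival, which requires two producers. ∎

**The two-client payment.** Define

$$g(t)=\frac{B(1,t)}{t(1+t)},\qquad G(t)=\int_0^tg.$$

For $t\le1$, $g(t)=\varphi(1/t)/(1+t)$. For $t\ge1$, $g(t)=\varphi(t)/(t(1+t))$. By regularity, $g$ is continuous and strictly decreasing, so $G$ is concave. Also $g(1/t)=t^2g(t)$, which together with (3) gives

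$$G(t)+G(1/t)=C(B)=P.\tag{8}$$

**Concavity.** Fix $y_{-i}\ne0$. Let $S$ be its sum, $M$ its largest entry, and $R=S-M$. Substituting into Algorithm 1 gives

$$\mu_i(z,y_{-i})=\begin{cases}g\big((z+R)/M\big)/M,&0<z\le M-R,\\ \varphi(1)/(z+S),&(M-R)_+\le z\le S,\\ g(z/S)/S,&z\ge S.\end{cases}\tag{9}$$

The pieces agree at their junctions because $g(1)=\varphi(1)/2$. Each is strictly decreasing, so $I_i$ is strictly concave in $z$.

**Budget.** For $0<z\le S$, we have $\hat\rho=\max\{1,M/(z+R)\}\le S/z$. Since $\varphi$ is nondecreasing,

$$\mu_i(z,y_{-i})\le\frac{\varphi(S/z)}{z+S}=\frac{g(z/S)}S.$$

Together with the last line of (9), this shows

$$I_i(y)\le G(y_i/S),\tag{10}$$

with equality when $R=0$. By (8), two producers receive exactly $P$ in total. A sole producer receives $P$ by definition. For three or more producers there are two cases.

*Case 1: some client, say client 1, has $y_1\ge Y/2$.* Put $O=Y-y_1$. For $j\ne1$, the first line of (9) applies throughout the integral defining $I_j$. Concavity of $G$ and $G(0)=0$ give

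$$I_j=G\Big(\frac O{y_1}\Big)-G\Big(\frac{O-y_j}{y_1}\Big)\le\frac{y_j}O\,G\Big(\frac O{y_1}\Big).\tag{11}$$

Summing over $j\neq1$ and using (10) for client 1, the total payment is at most $G(O/y_1)+G(y_1/O)=P$.

*Case 2: all outputs are below $Y/2$.* Fix $i$ and put $z_0=(M-R)_+$, so that $y_i\in[z_0,S]$. On this interval, write $p=z/(z+S)$. By (9), $I_i$ equals a constant minus $\varphi(1)\ln(1-p)$, which is convex in $p$. We check that $I_i\le Pp$ at both endpoints.

- At $z=S$, (10) gives $I_i\le G(1)=P/2=Pp$.
- If $z_0=0$, both sides vanish at $z_0$.
- If $z_0>0$, the largest rival produces exactly half of the total at $z=z_0$. Then (11) gives $I_i\le(z_0/M)G(1)=Pz_0/(2M)=Pp$.

By convexity, $I_i\le Py_i/Y$. Summing over $i$ completes the proof of (C2). Condition (C1), anonymity and scale-freeness are immediate from the definition.

**Equilibria.** By Lemma 1, every NE is pure and has at least two producers. The first-order conditions are

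$$w_i\le1/\mu_i(y),\quad\text{with equality if }y_i>0.$$

Put $b=Y/\varphi(\hat\rho)$. Every client with $y_i\le Y/2$ has $w_i\le b$, with equality if it produces.

If some client produces more than $Y/2$, its ability is $\hat\rho b>b$, and another producer has ability $b$. Otherwise $\hat\rho=1$ and at least two clients have ability $b$. In both cases $w_{(2)}=b$ and $w_{(1)}=\hat\rho b$. Hence $Y=b\varphi(\hat\rho)=B(w_{(1)},w_{(2)})$, which proves (5).

For existence, let two best clients divide the total output $B(w_{(1)},w_{(2)})$ in proportion to their abilities, and let the rest produce zero. This profile satisfies the first-order conditions, which suffice by concavity.

If only two clients have ability at least $w_{(2)}$, only they can produce. Then (5) determines their outputs, and (C2) gives full payment. ∎

## Appendix C: Proof of Theorem 3

**Proof of (a).** Necessity is Theorem 1(a). If $C(B)\le P$, apply Theorem 2 to the regular benchmark $(P/C(B))B$.

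**Proof of (b).** Put $P=h(1)=C(B)$. The payments (6) are nonnegative and satisfy (C1). For each order, they telescope to $P$.

Let $A'$ be the set of clients following $i$. Since $m(p)=m(1-p)$, we have $h(1-p)=P-h(p)$. Therefore

$$I_i=P-\mathbb E[h(p_A)+h(p_{A'})].$$

Define $\nu(p)=p\,m(p)=B(1,p/(1-p))$, which is nondecreasing. Set $\nu(0)=0$, and let $\nu(1)$ be its limit at $1$, possibly infinite. For $y_{-i}\ne0$, the marginal payment is

$$\mu_i=\frac1Y\,\mathbb E[\nu(p_A)+\nu(p_{A'})],$$

understood as a right derivative at $y_i=0$. It is strictly decreasing in $y_i$, so Lemma 1 applies.

*The guarantee.* Consider any profile with at least two producers in which $\mu_i\le1/w_i$ for every able client. Every NE is such a profile.

We have $m(p)=(B/B_0)(1/p,1/(1-p))$, so top-heaviness makes $m$ nonincreasing on $(0,1/2]$. Consequently,

$$\nu(a)+\nu(b)\ge\nu(s)\qquad\text{whenever }a+b\ge s\text{ and }0<s\le1/2.\tag{12}$$

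Indeed, if $a\ge s$ or $b\ge s$, this follows from monotonicity of $\nu$. Otherwise the left side is at least $(a+b)m(s)$.

Let $\ell=\max\{1/2,\max_jy_j/Y\}<1$. For every client, $p_A+p_{A'}\ge1-\ell$, so (12) gives $Y\mu_i\ge\nu(1-\ell)$.

All clients except possibly one also satisfy $Y\mu_i\ge\nu(\ell)$. For $\ell=1/2$ this is the same bound. For $\ell>1/2$ it holds for everyone but the largest producer, since that producer lies in $A$ or $A'$.

Thus $w_{(1)}\le Y/\nu(1-\ell)$ and $w_{(2)}\le Y/\nu(\ell)$. Monotonicity and homogeneity now give

$$B(w_{(1)},w_{(2)})\le\frac Y{m(\ell)}\,B\Big(\frac1{1-\ell},\frac1\ell\Big)=Y.$$

*Existence.* Restrict each able client to $[\epsilon,2Pw_i]$, with $0<\epsilon<Pw_i$. Payoffs are continuous and concave in own output on these compact intervals, so a pure NE exists [21].

Nobody chooses the upper endpoint, which earns at most $-P$, because $\epsilon$ earns more. Hence $\mu_i\le1/w_i$, and the preceding argument gives $Y\ge B(w_{(1)},w_{(2)})>0$.

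Let $\epsilon\to0$ along a sequence for which these equilibria converge. The limit is nonzero, and payments are continuous away from the origin. So no deviation in $(0,2Pw_i]$ is profitable at the limit. Arbitrarily small deviations show that the limit payoffs are nonnegative. This also rules out deviations to zero or above $2Pw_i$, so the limit is an NE.

**Proof of (c).** Define a benchmark $\bar B$ through

$$\bar\varphi(\rho)=\frac\rho{1+\rho}\max_{1\le r\le\rho}\frac{(1+r)\varphi(r)}r.$$

Since $\varphi$ is nondecreasing, $\varphi\le\bar\varphi\le2\varphi$. Both $\bar\varphi$ and $\bar B/B_0$ are nondecreasing in $\rho$.

It remains to check that

$$\frac{\bar\varphi(\rho)}\rho=\max_{1\le r\le\rho}\frac{1+r}{1+\rho}\cdot\frac{\varphi(r)}r$$

is nonincreasing. When $\rho$ rises to $\rho'$, each existing term decreases. Each new term, with $r\in(\rho,\rho']$, is at most $\varphi(r)/r\le\varphi(\rho)/\rho$.

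So $\bar B$ is top-heavy and $C(\bar B)\le2C(B)$. Apply (b) to $\bar B$. ∎

## Appendix D: Proof of Theorem 4

For $\kappa\ge1$, let $B_\kappa$ be the benchmark with

$$\varphi_\kappa(\rho)=\kappa^{-1/2}\min\{\rho,\kappa\}^{3/2}.$$

By (3),

$$C(B_\kappa)\le2\Big(\kappa^{-1/2}\int_1^\kappa\rho^{-1/2}d\rho+\kappa\int_\kappa^\infty\rho^{-2}d\rho\Big)\le6.$$

The function $\sqrt\rho/(1+\rho)$ is strictly decreasing on $[1,\infty)$, so $B_\kappa$ is regular. With $\rho=w_{(1)}/w_{(2)}$, we also have

$$w_{(1)}e^{-|\ln(\rho/\kappa)|}\le B_\kappa(w_{(1)},w_{(2)})\le w_{(1)}.\tag{13}$$

In parts (a) and (b), condition on $Z=z$ and put $\alpha_j=\Pr(D=j\mid Z=z)$.

**Proof of (a).** The benchmark $B=\frac\gamma6\sum_{j\ge0}\alpha_jB_{e^j}$ is regular and has $C(B)\le\gamma$. By Theorem 2 and (13), its contest has output at least $\gamma\alpha_Dw_{(1)}/(6e)$. Using (1),

$$U(w_{(1)})-u_0\le\gamma\big(\ln(1/\alpha_D)+2+\ln6\big).$$

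Take expectations and note that $2+\ln6<4$.

**Proof of (b).** Let the chosen contest have prize $P=\gamma\beta$ and the function $f$ from Theorem 1(b). Let $n_j$ be the integral of $f$ over $\{j\le|\delta|<j+1\}$, so that $\sum_jn_j\le1$.

By (4), the integral of $f$ over any unit interval containing $\delta$ is at least $(1-1/e)f(\delta)$. At $\delta=\ln(w_1/w_2)$, this gives $f(\delta)\le n_D/(1-1/e)$.

Let $\bar u$ be the server's expected utility given $w$ and $z$. The prize is paid almost surely, as shown in Appendix A. Jensen's inequality gives

$$e^{\bar u/\gamma}\le\big(1+2Pw_{(1)}f(\delta)\big)e^{-\beta}.$$

Since $\gamma w_{(2)}\ge1$, we have $1/(\gamma w_{(1)})\le e^{-D}$. Hence

$$\frac{e^{\bar u/\gamma}}{\gamma w_{(1)}}\le b_D,\qquad\text{where }b_j=e^{-\beta}\Big(e^{-j}+\frac{2\beta n_j}{1-1/e}\Big).$$

These numbers satisfy

$$\sum_jb_j\le\frac{(1+2\beta)e^{-\beta}}{1-1/e}\le\frac{2e^{-1/2}}{1-1/e}<2.$$

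Gibbs' inequality yields $\sum_j\alpha_j\ln(1/b_j)\ge H(\alpha)-\ln2$. By (1), the conditional loss is at least $\gamma(H(\alpha)-1-\ln2)$. Averaging over $Z$ proves (b).

**Proof of (c).** By (1) and (2),

$$U(w_{(1)})-U(X(w))\ge U(w_{(1)})-U(w_{(2)})\ge\gamma\ln\frac{w_{(1)}}{w_{(2)}}-\gamma\ge\gamma(D-1).$$

Take expectations. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5(a).** Fix a round. Let $P_e=Q_e+C(B_e)$, and let $Y_e$ be the equilibrium output of policy $e$'s plan. Define the distribution $\omega(e)\propto\exp(S(e)/\gamma)$, and put

$$v=\sum_e\omega(e)\exp(-P_e/\gamma).$$

Then $\lambda(e)=\omega(e)\exp(-P_e/\gamma)/v$. The averaged plan has total prize $\bar P=\sum_e\lambda(e)P_e$ and output $\bar Y=\sum_e\lambda(e)Y_e$. By Jensen's inequality,

$$\exp(\bar P/\gamma)\le\sum_e\lambda(e)\exp(P_e/\gamma)=1/v.$$

It follows that

$$\exp(u_{0,t}/\gamma)\ge v(1+\bar Y)=\sum_e\omega(e)\exp(s_t(e)/\gamma).$$

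The right side is the factor by which $\sum_e\exp(S(e)/\gamma)$ changes in this round. Multiplying over rounds gives

$$\exp\Big(\frac1\gamma\sum_tu_{0,t}\Big)\ge\frac1{|\mathcal E|}\sum_e\exp\Big(\frac1\gamma\sum_ts_t(e)\Big),$$

which proves (a).

**Proof of Theorem 5(b).** We follow the analysis of EXP4 [20]. The score is concave in the plan, so the averaged plan earns at least $\sum_e\lambda(e)s_t(e)$. Conditional on the past, the expected utility in round $t$ is thus at least $\sum_e\omega_t(e)s_t(e)$.

Let $\hat\ell_t(e)\ge0$ be the amount subtracted from $S(e)$. Its conditional mean is $\bar s-s_t(e)$, and

$$\mathbb E\sum_e\omega_t(e)\hat\ell_t(e)^2\le KL^2.$$

Apply $\exp(-x)\le1-x+x^2/2$, valid for $x\ge0$, to the changes in $\sum_e\exp(\eta S(e))$. For every $e^*$, this gives

$$\sum_t\sum_e\omega_t(e)\hat\ell_t(e)-\sum_t\hat\ell_t(e^*)\le\frac{\ln|\mathcal E|}\eta+\frac\eta2\sum_t\sum_e\omega_t(e)\hat\ell_t(e)^2.$$

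Taking expectations yields $\mathbb ER_T\le\ln|\mathcal E|/\eta+\eta KL^2T/2$. Substituting $\eta$ proves (b) for $|\mathcal E|\ge2$, and the case of one policy is immediate. ∎

**Proof of Corollary 1.** We build two policies from each predictor. Fix a round with error $\varepsilon$. We repeatedly use

$$\ln(1+cx)\ge\ln(1+x)+\ln c\qquad(0<c\le1,\ x\ge0).\tag{14}$$

The first policy picks the task maximizing $X(\hat w^k)$. It runs only a proportional contest, with the prize that is optimal for $\hat w^k$. Since $X$ is monotone and homogeneous, $X(\hat w^k)/X(w^k)\in[e^{-\varepsilon},e^\varepsilon]$ for every $k$. Two applications of (14) show that its score is at least

$$\max_kU(X(\hat w^k))-\gamma\varepsilon\ge\max_kU(X(w^k))-2\gamma\varepsilon.$$

The second policy picks the task maximizing $\hat w^k_{(1)}$. It uses the plan $(0,\frac\gamma6B_\kappa)$ with $\kappa=\hat w^k_{(1)}/\hat w^k_{(2)}$. Put $w^*=\max_kw^k_{(1)}$. On the chosen task, $w_{(1)}\ge e^{-2\varepsilon}w^*$ and $|\ln(\rho/\kappa)|\le2\varepsilon$. By (13) and (14), the score is at least

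$$\gamma\ln(1+\gamma w^*)-\gamma(1+\ln6+4\varepsilon)\ge U(w^*)-3\gamma-4\gamma\varepsilon.$$

Each of these plans has total prize at most $\gamma$ and output at most $\gamma w_{\max}$. All scores therefore lie in $[-\gamma,\gamma\ln(1+\gamma w_{\max})]$, and Theorem 5 completes the proof. ∎
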